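\documentclass[10pt]{article}
\usepackage[a4paper,total={6.3in,9.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\RN}{\mathcal{R}_N}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short convergence proof for a particle approximation of\\
first-order displacement monotone mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
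\maketitle

\begin{abstract}
M\'esz\'aros and Osborne proved that an implicit Euler particle scheme for
first-order Mean Field Games is well posed for small time-steps, and that its
error in $L^\infty(L^2)$ is controlled by the time-step plus the error in the
initial datum. Their setting allows any time horizon, any initial measure with
finite second moment, and non-separable Hamiltonians. The data are displacement
monotone with Lipschitz gradients, and the Hamiltonian is strongly convex in
the momentum. We give a short proof of these results under the same
assumptions. With the velocity as the unknown, the continuous system and the
scheme become equations on one Hilbert space. An exponential weight shows that
the corresponding operators are strongly monotone, uniformly for small
time-steps. Existence and uniqueness then follow from the contraction
principle, and the error bound follows by inserting the exact velocity into the
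discrete equation.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The theory of Mean Field Games (MFGs), due to Lasry--Lions \cite{LL} and
Huang--Malham\'e--Caines \cite{HMC}, describes equilibria among a continuum of
small players. In the absence of noise, the value function $u$ of a player and
the distribution $\rho$ of the population solve
\begin{equation}\label{eq:mfg}
\left\{
\begin{array}{ll}
-\partial_tu+H(x,-D_xu,\rho)=0 &\text{in }(0,T)\times\R^d,\\[2pt]
\partial_t\rho+D_x\cdot\big(\rho\,D_pH(x,-D_xu,\rho)\big)=0
 &\text{in }(0,T)\times\R^d,\\[2pt]
u(T,\cdot)=g(\cdot,\rho(T)),\quad \rho(0)=\rho_0 .
\end{array}\right.
\end{equation}
Here $T>0$ and $\rho_0\in\Ptwo$ are arbitrary, and $H$ need not split into a
function of $(x,p)$ and a function of $(x,\rho)$. If $X_0$ is a random variable
with law $\rho_0$, the characteristics of \eqref{eq:mfg} satisfy
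\begin{equation}\label{eq:char}
\left\{
\begin{array}{ll}
\dot X=D_pH(X,Y,\rho), & X(0)=X_0,\\[2pt]
\dot Y=-D_xH(X,Y,\rho), & Y(T)=-D_xg(X(T),\rho(T)),
\end{array}\right.
\end{equation}
where $\rho(t)$ is the law of $X(t)$. M\'esz\'aros and Osborne \cite{MO}
discretize \eqref{eq:char} by an implicit Euler method with step $\tau_k$,
started from a random variable $X_0^N$ with $N$ values. For displacement
monotone data with Lipschitz gradients, $H$ strongly convex in $p$, and small
$\tau_k$, they prove that the discrete solution exists, is unique, and satisfies
\begin{equation}\label{eq:intro}
\sup_{t\in[0,T]}\Big(\W_2(\rho,\rho^{k,N})+\norm{X-X^{k,N}}_{L^2}
+\norm{Y-Y^{k,N}}_{L^2}\Big)(t)\le C\big(\norm{X_0-X_0^N}_{L^2}+\tau_k\big),
\end{equation}
with $C$ depending only on the continuous problem. This note gives a simpler
proof of that theorem.

\medskip
\noindent{\bf Earlier work.}

\smallskip
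\emph{Analysis of MFG systems.} Displacement monotonicity appears, under another
name, in the work of Ahuja \cite{Ahuja}. It was developed for non-separable
Hamiltonians in \cite{GMMZ,MM}, and M\'esz\'aros--Mou \cite{MM} proved the
well-posedness of \eqref{eq:mfg} in this regime. Their stability argument
differentiates the pairing of the differences of two states and two momenta, as
in the theory of monotone forward-backward equations \cite{HP,PW}, and then uses
strong convexity and Gr\"onwall's lemma.

\smallskip
\emph{Numerical analysis.} For separable Hamiltonians, classical methods include
finite differences \cite{ACD} and semi-Lagrangian schemes \cite{CS}; see
\cite{MO} for a survey. Reisinger--Stockinger--Zhang \cite{RSZ} obtain
well-posedness and residual bounds for an Euler discretization of monotone
McKean--Vlasov forward-backward equations by the method of continuation. The
only proof of \eqref{eq:intro} that we know of is the one in
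\cite[Sections 5--7]{MO}, which takes about thirty pages. It establishes
continuous dependence for a parametrized family of discrete systems, through
summation by parts and forward and backward discrete Gr\"onwall inequalities.
Existence comes from the Leray--Schauder theorem. The scheme is then compared
with a time-continuous $N$-particle system, constructed by compactness, and that
system is compared with \eqref{eq:char} using the stability theorem of
\cite{MM}.

\smallskip
\emph{Monotone operators on controls.} The work closest to our method is that of
Meynard \cite{Mey}. He characterizes the equilibrium control as the zero of an
operator on a Hilbert space, and builds extragradient iterations and a particle
method on this fact. Our operator $A_0^\xi$ below is the deterministic case of
his. In \cite[Lemma 2.8]{Mey} its strong monotonicity is deduced from the
hypothesis that the Lagrangian is displacement monotone \emph{strongly in the
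control}. The assumptions of \cite{MO} allow this hypothesis to fail; see
Remark~\ref{rem:step}.

\medskip
\noindent{\bf Our contributions.}

\smallskip
The proof rests on two observations. First, the scheme of \cite{MO} is the
integral form of \eqref{eq:char} with the limits of integration rounded to the
grid. The forward integral is rounded up and the backward one is rounded down,
so the two remain adjoint. Hence the scheme and the continuous system are both
equations $A_\tau^\xi(V)=0$ for the velocity $V$, posed in the same space, with
$\tau=0$ for the continuous system.

Second, $A_\tau^\xi$ is strongly monotone under the assumptions of \cite{MO},
uniformly for small $\tau$ (Theorem~\ref{thm:mono}). Displacement monotonicity
produces a quantity $m(t)\ge0$, and strong convexity shows that $m$ controls
the difference of velocities up to the difference of states. Because $m$ is
non-negative, we may multiply it by a decaying exponential, and in the weighted
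norm the difference of states is absorbed.

The rest is standard. Zarantonello's contraction argument \cite{Zar} gives
existence and uniqueness. A residual bound, in the manner of the lemmas of
C\'ea and Strang \cite{Cia}, gives stability, the a priori estimate and
\eqref{eq:intro}. The exponential weight is Bielecki's device \cite{Bie}, and
Lemma~\ref{lem:PQ}(ii) is a pointwise form of the use of strong convexity in
\cite{MM,MO}.

We use no result of \cite{MO}. From \cite{MM} we take only the correspondence
between \eqref{eq:mfg} and \eqref{eq:char}, which serves to express the
conclusions in terms of $u$. Our error bound also shows how the coefficient of
$\tau_k$ depends on the size of the data. This dependence is needed, although it
is not listed in the statement of \cite[Theorem 4.3]{MO}; see
Remark~\ref{rem:const}.

\medskip
\noindent{\bf Outline.}

\smallskip
Sections~\ref{sec:setting} and~\ref{sec:discrete} describe the continuous and
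discrete problems, and Section~\ref{sec:main} states the results. Strong
monotonicity is proved in Section~\ref{sec:mono}, well-posedness in
Section~\ref{sec:exist}, and the error bounds in Section~\ref{sec:conv}.

\section{Setting and Continuous Problem}\label{sec:setting}

\subsection*{Basic notation.}
Fix a non-atomic probability space $(\Omega,\mathbb F,\mathbb P)$ and let
$E=L^2(\Omega;\R^d)$, with inner product $\ip{\cdot}{\cdot}$ and norm
$\norm{\cdot}$. The law of $X\in E$ is $\Law_X$, and the first moment of a
measure $\mu$ is $M_1(\mu)$. The Wasserstein distances satisfy
\begin{equation}\label{eq:W}
\W_1(\Law_{X_1},\Law_{X_2})\le\W_2(\Law_{X_1},\Law_{X_2})\le\norm{X_1-X_2}.
\end{equation}
We write $\HH=L^2(0,T;E)$, with inner product $(\cdot,\cdot)$ and norm
$\norm{\cdot}_2$, and $\norm{X}_\infty=\sup_{t\in[0,T]}\norm{X(t)}$. When two
sets of arguments are indexed by $1$ and $2$, the prefix $\delta$ denotes the
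difference of the corresponding values. For example,
$\delta B=B(X_1,Y_1)-B(X_2,Y_2)$.

\subsection*{Standing assumptions.}
The data are $H:\R^d\times\R^d\times\Ptwo\to\R$ and $g:\R^d\times\Ptwo\to\R$.
For $X,Y\in E$ put
\[
B(X,Y)=D_pH(X,Y,\Law_X),\qquad F(X,Y)=D_xH(X,Y,\Law_X),\qquad
G(X)=D_xg(X,\Law_X).
\]
The following assumptions of \cite{MO} are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $H(\cdot,\cdot,\mu)$ and $g(\cdot,\mu)$ are $C^2$ for every $\mu$. The maps
$D_pH$, $D_xH$, $D_xg$ are globally Lipschitz in all variables, with the
distance $\W_1$ on measures.
\item $D^2_{pp}H\ge c_0I_d$ for some $c_0>0$.
\item $H$ and $g$ are displacement monotone: for all $X_1,X_2,Y_1,Y_2\in E$,
\[
\ip{\delta B}{\delta Y}-\ip{\delta F}{\delta X}\ge0,
\qquad \ip{\delta G}{\delta X}\ge0 .
\]
\end{enumerate}
Let $\ell$ be twice the largest Lipschitz constant in (A1). By \eqref{eq:W},
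\begin{equation}\label{eq:lip}
\norm{\delta B},\ \norm{\delta F}\le\ell\big(\norm{\delta X}+\norm{\delta Y}\big),
\qquad \norm{\delta G}\le\ell\norm{\delta X}.
\end{equation}
We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $T$, $c_0$ and
$\ell$. We also set
\[
\kappa=|D_pH(0,0,\delta_0)|+|D_xH(0,0,\delta_0)|+|D_xg(0,\delta_0)|,
\]
where $\delta_0$ is the Dirac mass at the origin.

\subsection*{The continuous problem.}
Given $X_0\in E$ with law $\rho_0$, we seek $X,Y\in C^1([0,T];E)$ that solve
\eqref{eq:char} with $\rho(t)=\Law_{X(t)}$. Existence and uniqueness will be
part of Proposition~\ref{prop:wp}.

The link with \eqref{eq:mfg} needs the remaining assumptions of \cite{MO}. Let
$L(x,v,\mu)=\sup_p\{p\cdot v-H(x,p,\mu)\}$.
\begin{enumerate}[label=(A\arabic*),start=4]
\item $H$ and $g$ are $\W_1$-continuous in $\mu$, locally uniformly in the other
variables, and $\sup_\mu|D_pH(0,p,\mu)|<\infty$ for each $p$. Moreover
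\[
L(x,v,\mu)\ge\theta_1(|v|)-\theta_2(\mu)(1+|x|),\qquad g(x,\mu)\ge-\theta_2(\mu),
\]
where $\theta_1\ge0$ is superlinear and $\theta_2\ge0$ is bounded on sets of
measures with bounded second moment.
\end{enumerate}
Under (A1)--(A4), by \cite[Theorems 3.7 and 4.1, Corollary 4.6]{MM}, the system
\eqref{eq:mfg} has a unique solution $(u,\rho)$, with $u$ a classical
$C^{1,1}_{\rm loc}$ solution and $\rho$ a distributional one. The solution of
\eqref{eq:char} is related to it by
\begin{gather}
\rho(t)=\Law_{X(t)},\qquad Y(t)=-D_xu(t,X(t)),\label{eq:dict}\\
u(t,X(t))=\int_t^TL\big(X,B(X,Y),\rho\big)\dd s+g(X(T),\rho(T)).\label{eq:value}
\end{gather}

\section{The Discrete Problem}\label{sec:discrete}

\subsection*{The numerical scheme.}
For each $N$ fix a partition of $\Omega$ into at most $N$ measurable cells. Let
$\RN\subset E$ be the finite-dimensional space of random variables that are
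constant on each cell, and let $X_0^N\in\RN$. The maps $B$, $F$, $G$ take values
in $\RN$ when their arguments lie in $\RN$. Let $\tau_k=T/M_k$, where the
integers $M_k$ increase to infinity, and let $t_n=n\tau_k$.

The scheme of \cite[Section 3]{MO} seeks $X^{k,N},Y^{k,N}:[0,T]\to\RN$, constant
on the intervals $(t_{n-1},t_n]$ and $[t_{n-1},t_n)$ respectively, such that for
$1\le n\le M_k$
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
X^{k,N}(t_n)&=X^{k,N}(t_{n-1})+\tau_k\,B\big(X^{k,N}(t_n),Y^{k,N}(t_{n-1})\big),\\
Y^{k,N}(t_{n-1})&=Y^{k,N}(t_n)+\tau_k\,F\big(X^{k,N}(t_n),Y^{k,N}(t_{n-1})\big),\\
X^{k,N}(0)&=X_0^N,\qquad Y^{k,N}(T)=-G\big(X^{k,N}(T)\big).
\end{aligned}\right.
\end{equation}
(In \cite{MO} these equations are written as integral identities for the
piecewise affine interpolants of the nodal values. Both sides of those
identities are affine between nodes, so they are equivalent to
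\eqref{eq:scheme}.) We set $\rho^{k,N}(t)=\Law_{X^{k,N}(t)}$, and we let
$u^{k,N}(t)$ be the right-hand side of \eqref{eq:value} with $(X,Y,\rho)$
replaced by $(X^{k,N},Y^{k,N},\rho^{k,N})$.

\subsection*{An equivalent reformulation.}
From now on $\tau$ is either $0$ or one of the $\tau_k$. For $t\in[0,T]$ define
\[
t^+=\tau\lceil t/\tau\rceil,\quad t^-=\tau\lfloor t/\tau\rfloor\quad\text{if }\tau>0,
\qquad t^+=t^-=t\quad\text{if }\tau=0 .
\]
Then $|t^\pm-t|\le\tau$ and
\begin{equation}\label{eq:round}
s>t^-\iff t<s^+ .
\end{equation}
Indeed, for $\tau>0$ each side says that $t^-<s^+$. Given $\xi\in E$, consider
the problem of finding bounded measurable $X,Y:[0,T]\to E$ with
\begin{equation}\label{eq:sys}
X(t)=\xi+\int_0^{t^+}B(X,Y)\dd s,\qquad
Y(t)=-G(X(T))+\int_{t^-}^TF(X,Y)\dd s,\qquad t\in[0,T].
\end{equation}
For $(\tau,\xi)=(0,X_0)$ this is \eqref{eq:char}, since solutions are continuous
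and therefore $C^1$. For $(\tau,\xi)=(\tau_k,X_0^N)$, solutions satisfy
$X(t)=X(t^+)$ and $Y(t)=Y(t^-)$, so the $\RN$-valued solutions are exactly the
solutions of \eqref{eq:scheme}.

\section{Main results}\label{sec:main}

The following statements correspond to Theorems 4.1--4.4 of \cite{MO}. The
threshold $\tau_\dagger>0$ is defined in Theorem~\ref{thm:mono} and depends only
on $c_0$ and $\ell$.

\begin{theorem}[Existence, uniqueness and stability]\label{thm:wp}
Assume {\rm(A1)--(A3)} and $\tau_k\le\tau_\dagger$. For every $N$ and every
$X_0^N\in\RN$, the scheme \eqref{eq:scheme} has exactly one solution. The
solutions with initial data $X_{0,1}^N$ and $X_{0,2}^N$ satisfy
\[
\sup_{t\in[0,T]}\W_2\big(\rho_1^{k,N}(t),\rho_2^{k,N}(t)\big)
+\norm{X_1^{k,N}-X_2^{k,N}}_\infty+\norm{Y_1^{k,N}-Y_2^{k,N}}_\infty
\lesssim\norm{X_{0,1}^N-X_{0,2}^N}.
\]
\end{theorem}

\begin{theorem}[Convergence]\label{thm:conv}
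Assume {\rm(A1)--(A3)}. For every $X_0\in E$, the system \eqref{eq:char} has
exactly one solution $(X,Y,\rho)$. For every $N$ and every $k$ with
$\tau_k\le\tau_\dagger$,
\begin{equation}\label{eq:main}
\sup_{t\in[0,T]}\W_2\big(\rho(t),\rho^{k,N}(t)\big)
+\norm{X-X^{k,N}}_\infty+\norm{Y-Y^{k,N}}_\infty
\lesssim\norm{X_0-X_0^N}+\big(\norm{X_0}+\kappa\big)\tau_k .
\end{equation}
In particular, if $X_0^N\to X_0$ in $E$, the left-hand side tends to zero as
$k,N\to\infty$. If {\rm(A4)} also holds, then $Y=-D_xu(\cdot,X)$, where
$(u,\rho)$ is the solution of \eqref{eq:mfg}.
\end{theorem}

For the value function we need the part of the local Lipschitz conditions of
\cite{MO} that concerns the measure variable.
\begin{enumerate}[label=(A\arabic*),start=5]
\item There is a constant $C_1$ such that, for all $x,v\in\R^d$ and whenever
$\W_1(\mu,\nu)<1$,
\[
|L(x,v,\mu)-L(x,v,\nu)|+|g(x,\mu)-g(x,\nu)|
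\le C_1\big(1+|x|+|v|+M_1(\mu)+M_1(\nu)\big)\W_1(\mu,\nu).
\]
\end{enumerate}

\begin{theorem}[Approximation of the value function]\label{thm:value}
Assume {\rm(A1)--(A5)}. There are $C,\varepsilon_0>0$, depending only on $T$,
$c_0$, $\ell$, $\kappa$, $C_1$ and $\norm{X_0}$, such that
\[
\sup_{t\in[0,T]}\norm{u(t,X(t))-u^{k,N}(t)}_{L^1(\Omega)}
\le C\big(\norm{X_0-X_0^N}+\tau_k\big)
\]
whenever $\norm{X_0-X_0^N}+\tau_k\le\varepsilon_0$.
\end{theorem}

The rates in $N$ of \cite[Corollaries 4.5 and 4.6]{MO} follow, as they do there,
by inserting known bounds for $\norm{X_0-X_0^N}$.

\begin{remark}[The constant]\label{rem:const}
Estimate \eqref{eq:main} gives \eqref{eq:intro}, which is \cite[(1.5)]{MO}. The
statement of \cite[Theorem 4.3]{MO} lists only $T$, $c_0$ and the Lipschitz
constants as entering the constant. For the coefficient of $\tau_k$ this list
must be enlarged. Take $d=1$, $H=p^2/2$, $g=(x-b)^2/2$ and $X_0=X_0^N\equiv a$.
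Then (A1)--(A4) hold with $c_0$ and $\ell$ independent of $a$ and $b$, while
$\norm{X_0}=|a|$ and $\kappa=|b|$. The exact state is $X(t)=a+t(b-a)/(1+T)$, so
any piecewise constant approximation on the grid has uniform error at least
$|b-a|\tau_k/(2+2T)$. Thus neither $\norm{X_0}$ nor $\kappa$ can be dropped from
\eqref{eq:main}.
\end{remark}

\begin{remark}[The time-step]\label{rem:step}
Some restriction on the step is necessary in Theorem~\ref{thm:wp}. The data
$H=p^2/2+xp$ and $g=0$, with $d=1$, satisfy (A1)--(A3). For $T=\tau_k=1$ the
scheme forces $Y^{k,N}(0)=-X_0^N$ and leaves $X^{k,N}(1)$ arbitrary. In this
example $L=(v-x)^2/2$, and the quantity $m$ of Lemma~\ref{lem:PQ} equals
$\norm{\delta V-\delta X}^2$. So the condition $m\ge c\norm{\delta V}^2$ of
\cite[Hypothesis 2.2]{Mey} fails for every $c>0$.
\end{remark}

\section{Strong monotonicity in the velocity}\label{sec:mono}

We begin with a classical fact \cite{Zar}, whose proof we recall.

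\begin{lemma}[Zarantonello]\label{lem:Z}
Let $A$ be a $\Lambda$-Lipschitz map of a real Hilbert space into itself.
Suppose that $\ip{\delta A}{\delta z}\ge\gamma\norm{\delta z}^2$ for all
$z_1,z_2$, where $\gamma>0$. Then $A$ has exactly one zero, and this zero lies
in every closed subspace that $A$ maps into itself.
\end{lemma}

\begin{proof}
With $\theta=\gamma/\Lambda^2$, expanding the square gives
$\norm{\delta z-\theta\,\delta A}^2\le(1-\gamma^2/\Lambda^2)\norm{\delta z}^2$.
So $I-\theta A$ is a contraction, and it preserves each such subspace.
\end{proof}

\subsection{Passing from momentum to velocity}

\begin{lemma}\label{lem:PQ}
For $X,V\in E$ there is a unique $P(X,V)\in E$ with $B(X,P(X,V))=V$. Set
$Q(X,V)=-F(X,P(X,V))$.
\begin{enumerate}[label={\rm(\roman*)}]
\item $P$ and $Q$ are Lipschitz, with constants depending only on $c_0$ and
$\ell$, and they map $\RN\times\RN$ into $\RN$.
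\item There is $K=K(c_0,\ell)>0$ such that, for all $X_1,X_2,V_1,V_2\in E$, the
quantity $m=\ip{\delta P}{\delta V}+\ip{\delta Q}{\delta X}$ satisfies
\begin{equation}\label{eq:m}
m\ge0\qquad\text{and}\qquad\norm{\delta V}^2\le K\big(m+\norm{\delta X}^2\big).
\end{equation}
\end{enumerate}
\end{lemma}

The maps $P$ and $Q$ are just $D_vL$ and $D_xL$ evaluated at $(X,V,\Law_X)$.

\begin{proof}
By (A2), the map $Y\mapsto B(X,Y)-V$ is strongly monotone with constant $c_0$.
Lemma~\ref{lem:Z} therefore defines $P$ and gives the claim about $\RN$. Put
$Y_i=P(X_i,V_i)$, so that $V_i=B(X_i,Y_i)$. Adding and subtracting $B(X_1,Y_2)$,
we get
\begin{equation}\label{eq:VY}
\ip{\delta V}{\delta Y}\ge c_0\norm{\delta Y}^2-\ell\norm{\delta X}\norm{\delta Y}.
\end{equation}
Hence $c_0\norm{\delta Y}\le\norm{\delta V}+\ell\norm{\delta X}$, which with
\eqref{eq:lip} proves (i).

Next, $m=\ip{\delta B}{\delta Y}-\ip{\delta F}{\delta X}$, and this is
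non-negative by (A3). By \eqref{eq:VY} and \eqref{eq:lip},
\[
m\ge c_0\norm{\delta Y}^2-2\ell\norm{\delta X}\norm{\delta Y}-\ell\norm{\delta X}^2
\ge\frac{c_0}{2}\norm{\delta Y}^2-\Big(\ell+\frac{2\ell^2}{c_0}\Big)\norm{\delta X}^2 .
\]
Since $\norm{\delta V}^2\le2\ell^2(\norm{\delta X}^2+\norm{\delta Y}^2)$, this
proves (ii).
\end{proof}

\subsection{The operator}

For $\xi\in E$ and $V\in\HH$ define, in this order,
\begin{equation}\label{eq:A}
\begin{aligned}
X_\tau^\xi[V](t)&=\xi+\int_0^{t^+}V\dd s,\\
Y_\tau^\xi[V](t)&=-G\big(X_\tau^\xi[V](T)\big)-\int_{t^-}^TQ\big(X_\tau^\xi[V],V\big)\dd s,\\
A_\tau^\xi(V)&=P\big(X_\tau^\xi[V],V\big)-Y_\tau^\xi[V].
\end{aligned}
\end{equation}
Then $A_\tau^\xi$ maps $\HH$ into $\HH$. Compare two pairs $(\xi_1,V_1)$ and
$(\xi_2,V_2)$ with the same $\tau$. The Cauchy--Schwarz inequality and the
Lipschitz bounds for $G$, $P$, $Q$, applied to the three lines in turn, give
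\begin{equation}\label{eq:Alip}
\norm{\delta X}_\infty+\norm{\delta Y}_\infty+\norm{\delta A}_2
\lesssim\norm{\delta\xi}+\norm{\delta V}_2 .
\end{equation}

\begin{theorem}[Uniform strong monotonicity]\label{thm:mono}
Assume {\rm(A1)--(A3)}. Let $\lambda=4\sqrt K$, $\tau_\dagger=1/\lambda$ and
$\gamma=e^{-2\lambda T}/(2K)$. If $0\le\tau\le\tau_\dagger$, then for all
$\xi\in E$ and $V_1,V_2\in\HH$,
\[
\big(A_\tau^\xi(V_1)-A_\tau^\xi(V_2),\,V_1-V_2\big)\ge\gamma\norm{V_1-V_2}_2^2 .
\]
\end{theorem}

\begin{proof}
Let $X_i=X_\tau^\xi[V_i]$, so that $\delta X(t)=\int_0^{t^+}\delta V\dd s$. Let
$m(t)$ be the quantity of Lemma~\ref{lem:PQ} for the pairs $(X_i(t),V_i(t))$. By
Fubini's theorem and \eqref{eq:round},
\[
\int_0^T\!\!\int_{t^-}^T\ip{\delta Q(s)}{\delta V(t)}\dd s\dd t
=\int_0^T\!\!\int_0^{s^+}\ip{\delta Q(s)}{\delta V(t)}\dd t\dd s
=\int_0^T\ip{\delta Q}{\delta X}\dd s .
\]
Therefore, by the monotonicity of $G$,
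\begin{equation}\label{eq:energy}
(\delta A,\delta V)=\int_0^Tm\dd t+\ip{G(X_1(T))-G(X_2(T))}{\delta X(T)}
\ge\int_0^Tm\dd t .
\end{equation}

Put $w(t)=e^{-\lambda t}\norm{\delta V(t)}$ and
$z(t)=e^{-\lambda t}\norm{\delta X(t)}$ on $[0,T]$, and extend both by zero to
$\R$. Multiply the second inequality in \eqref{eq:m} by $e^{-2\lambda t}$. Since
$m\ge0$, we have $e^{-2\lambda t}m\le m$, and so
\begin{equation}\label{eq:wz}
\int w^2\le K\int_0^Tm\dd t+K\int z^2 .
\end{equation}
As $t^+\le t+\tau$,
\[
z(t)\le\int_{-\infty}^{t+\tau}e^{-\lambda(t-s)}w(s)\dd s=(\phi*w)(t),
\qquad\text{where }\phi(r)=e^{-\lambda r}\mathbf 1_{\{r\ge-\tau\}} .
\]
Here $\norm{\phi}_{L^1}=e^{\lambda\tau}/\lambda\le e/\lambda$. Young's
convolution inequality gives
$K\int z^2\le\frac{e^2}{16}\int w^2\le\frac12\int w^2$. Now \eqref{eq:wz} and
\eqref{eq:energy} yield
\[
e^{-2\lambda T}\norm{\delta V}_2^2\le\int w^2\le2K\int_0^Tm\dd t
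\le2K\,(\delta A,\delta V).\qedhere
\]
\end{proof}

\section{Existence and uniqueness of numerical approximations}\label{sec:exist}

\begin{proposition}\label{prop:wp}
Assume {\rm(A1)--(A3)}. Let $0\le\tau\le\tau_\dagger$ and $\xi\in E$. Then
\eqref{eq:sys} has exactly one solution $(X,Y)$, and it is $\RN$-valued if
$\xi\in\RN$. For every $\eta\in E$ and $U\in\HH$,
\begin{equation}\label{eq:res}
\norm{X-X_\tau^\eta[U]}_\infty+\norm{Y-Y_\tau^\eta[U]}_\infty
\lesssim\norm{\xi-\eta}+\norm{A_\tau^\eta(U)}_2 .
\end{equation}
\end{proposition}

\begin{proof}
If $(X,Y)$ solves \eqref{eq:sys} and $V=B(X,Y)$, then $P(X,V)=Y$ and
$Q(X,V)=-F(X,Y)$. Hence $X=X_\tau^\xi[V]$, $Y=Y_\tau^\xi[V]$ and
$A_\tau^\xi(V)=0$. Conversely, suppose that $A_\tau^\xi(V)=0$, and put
$X=X_\tau^\xi[V]$ and $Y=Y_\tau^\xi[V]$. Then $V=B(X,Y)$ and $Q(X,V)=-F(X,Y)$
almost everywhere, so the first two lines of \eqref{eq:A} are \eqref{eq:sys}.

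By \eqref{eq:Alip}, Theorem~\ref{thm:mono} and Lemma~\ref{lem:Z}, the operator
$A_\tau^\xi$ has exactly one zero $V$. If $\xi\in\RN$, it maps $L^2(0,T;\RN)$
into itself, so $V$, $X$ and $Y$ are $\RN$-valued. Finally,
Theorem~\ref{thm:mono} and \eqref{eq:Alip} give
\[
\gamma\norm{U-V}_2\le\norm{A_\tau^\xi(U)}_2
\lesssim\norm{A_\tau^\eta(U)}_2+\norm{\xi-\eta},
\]
and \eqref{eq:res} follows by applying \eqref{eq:Alip} to $(\xi,V)$ and
$(\eta,U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Existence and uniqueness are Proposition~\ref{prop:wp} with $\tau=\tau_k$. For
stability, use \eqref{eq:res} with $\xi=X_{0,1}^N$, $\eta=X_{0,2}^N$ and $U$ the
zero of $A_\tau^\eta$, and then \eqref{eq:W}.
\end{proof}

\begin{remark}[A convergent iteration]
The proof is constructive. Let $\tau=\tau_k\le\tau_\dagger$ and $\xi=X_0^N$, and
let $\Lambda$ be the Lipschitz bound for $A_\tau^\xi$ from \eqref{eq:Alip}. The
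iterates $V_{j+1}=V_j-\gamma\Lambda^{-2}A_\tau^\xi(V_j)$, with $V_0=0$, are
piecewise constant and $\RN$-valued. For every $T$, they converge geometrically
to the discrete velocity, at a rate independent of $k$ and $N$; compare
\cite{Mey}. The guaranteed rate deteriorates exponentially with $T$. This
iteration differs from Algorithm~B of \cite{MO}, whose convergence we do not
address.
\end{remark}

\section{Convergence of the numerical approximations}\label{sec:conv}

\subsection{Proof of Theorem~\ref{thm:conv}}

Proposition~\ref{prop:wp} with $\tau=0$ gives the unique solution $(X,Y)$ of
\eqref{eq:char}. Let $V=\dot X=B(X,Y)$, so that $Y=P(X,V)$ and $\dot Y=Q(X,V)$.
Put $S=\norm{X_0}+\kappa$.

\smallskip
\emph{Step 1: size of the exact solution.} Since $P(0,B(0,0))=0$,
Lemma~\ref{lem:PQ}(i) gives $\norm{P(0,0)}\lesssim\kappa$, and then
$\norm{Q(0,0)}\lesssim\kappa$ by \eqref{eq:lip}. Thus $X_0^0[0]=0$ and
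$\norm{Y_0^0[0]}_\infty+\norm{A_0^0(0)}_2\lesssim\kappa$. Taking $\tau=0$,
$\eta=0$ and $U=0$ in \eqref{eq:res} gives
$\norm{X}_\infty+\norm{Y}_\infty\lesssim S$. By \eqref{eq:char} and
\eqref{eq:lip}, we conclude that
\begin{equation}\label{eq:apriori}
\norm{X}_\infty+\norm{Y}_\infty+\norm{\dot X}_\infty+\norm{\dot Y}_\infty\lesssim S .
\end{equation}

\emph{Step 2: residual of the exact velocity.} Now let
$\tau=\tau_k\le\tau_\dagger$, and put $\widetilde X=X_\tau^{X_0}[V]$ and
$\widetilde Y=Y_\tau^{X_0}[V]$. From \eqref{eq:A},
\begin{align*}
\widetilde X(t)&=X(t^+),\\
\widetilde Y(t)&=Y(t^-)+\int_{t^-}^T\big(Q(X,V)-Q(\widetilde X,V)\big)\dd s,\\
A_\tau^{X_0}(V)&=\big(P(\widetilde X,V)-P(X,V)\big)+\big(Y-\widetilde Y\big).
\end{align*}
Applying \eqref{eq:apriori} and Lemma~\ref{lem:PQ}(i) to these lines in turn, we
obtain
\[
\norm{X-\widetilde X}_\infty+\norm{Y-\widetilde Y}_\infty
+\norm{A_\tau^{X_0}(V)}_2\lesssim S\tau .
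\]
Estimate \eqref{eq:res}, with $\xi=X_0^N$, $\eta=X_0$ and $U=V$, therefore gives
\[
\norm{X^{k,N}-\widetilde X}_\infty+\norm{Y^{k,N}-\widetilde Y}_\infty
\lesssim\norm{X_0-X_0^N}+S\tau .
\]
The last two bounds and \eqref{eq:W} prove \eqref{eq:main}. The final assertion
of the theorem is \eqref{eq:dict}.\qed

\subsection{Proof of Theorem~\ref{thm:value}}

In this proof $C$ depends only on the quantities listed in the theorem. The
vector $p=D_vL(x,v,\mu)$ solves $D_pH(x,p,\mu)=v$, so (A2) gives
$c_0|p|\le|v-D_pH(x,0,\mu)|$. Also $D_xL(x,v,\mu)=-D_xH(x,p,\mu)$. Hence
\[
|D_vL|+|D_xL|+|D_xg|\le C\big(1+|x|+|v|+M_1(\mu)\big).
\]
By the mean value theorem in $(x,v)$ and (A5), whenever $\W_1(\mu,\bar\mu)<1$,
\begin{multline}\label{eq:Llip}
|L(x,v,\mu)-L(\bar x,\bar v,\bar\mu)|+|g(x,\mu)-g(\bar x,\bar\mu)|\\
\le C\big(1+|x|+|\bar x|+|v|+|\bar v|+M_1(\mu)+M_1(\bar\mu)\big)
\big(|x-\bar x|+|v-\bar v|+\W_1(\mu,\bar\mu)\big).
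\end{multline}
Let $\varepsilon=\norm{X_0-X_0^N}+\tau_k$. Choose
$\varepsilon_0\le\min\{1,\tau_\dagger\}$ so small that \eqref{eq:main} gives
$\sup_t\W_1(\rho(t),\rho^{k,N}(t))<1$ for $\varepsilon\le\varepsilon_0$. At each
time, apply \eqref{eq:Llip} to
\[
\big(X,B(X,Y),\rho\big)\qquad\text{and}\qquad
\big(X^{k,N},B(X^{k,N},Y^{k,N}),\rho^{k,N}\big).
\]
By \eqref{eq:main}, \eqref{eq:lip} and \eqref{eq:apriori}, the two bracketed
factors on the right have $L^2(\Omega)$-norms at most $C$ and $C\varepsilon$
respectively. So the left-hand side has $L^1(\Omega)$-norm at most
$C\varepsilon$, uniformly in time. The theorem now follows from \eqref{eq:value}
and the definition of $u^{k,N}$.\qed

\end{document}
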